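# Existence from Uniqueness for Separately Hemicontinuous Variational Inequalities and Games Over Finite Products of Compact Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite systems of variational inequalities, and more generally of maximal element problems with convex preference sets supported by hyperplanes. The feasible set is a product of convex sets which is compact or on which a coercivity condition holds. The data need to be continuous only along line segments and only in one variable at a time. Such a system may have no solution. We show that it has one whenever any two solutions of the same subproblem satisfy a complementarity condition, which we call sufficiency. This condition holds for scalar relatively pseudomonotone maps with arbitrary positive weights, for Cartesian $P$-maps and for column sufficient maps. We also show that the system has exactly one solution if its subproblems on small rectangles have at most one. The proofs use no fixed point theorem. We derive a Browder–Minty theorem for coercive column sufficient maps, theorems of Gale–Nikaido and Poincaré–Miranda type for separately continuous local $P$-maps, and existence results for vector systems with a sufficient scalarization and for separately continuous convex games whose subgames have interchangeable equilibria.

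**Key words:** Column sufficient maps, Nash equilibria, $P$-maps, relatively pseudomonotone maps, separate hemicontinuity, systems of variational inequalities.

## 1. Introduction and Model Formulation

Equilibrium models with several agents lead to systems of variational inequalities over a product of convex sets; see [9, 17]. Two classical existence theories apply to such systems.

The first goes back to Minty [14] and Browder [5]. It works in infinite dimensions and needs continuity only along lines. Konnov [13] adapted it to product sets by introducing relative, that is weighted, monotonicity; see also [1, 2]. Ansari, Schaible and Yao [4] treated vector quasi-variational inequalities, replaced hemicontinuity by a maximality condition, and reached multivalued maps through the selection technique of Yang and Yao [21]. In this theory the inequalities of the system are added up and the sum has to be generalized monotone. Other results in infinite dimensions impose joint semicontinuity conditions instead; see for example [3, 7].

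The second theory originates with Gale and Nikaido [10] and Moré and Rheinboldt [15]. It deals with $P$-maps and related classes such as the column sufficient matrices of [8]; see [9, Section 3.5]. Here the inequalities are not added up. On the other hand, existence is obtained from Brouwer's theorem or from degree theory, for jointly continuous maps in finite dimensions.

In this paper we prove an existence theorem which needs neither the summation nor joint continuity (Theorem 3.2). Its structural hypothesis only compares solutions of subproblems, and it is satisfied when these solutions are unique. We then show that uniqueness on small rectangles already gives existence and uniqueness on every compact convex product set (Theorem 3.3). To our knowledge both results are new even for separately continuous maps on a cube in $\mathbb R^m$. Brouwer's theorem is false for such maps, and under our hypotheses a limit of approximate solutions need not be a solution (Examples 4.2 and 4.3).

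Two ingredients of the proofs have precedents. The small step in Lemma 2.1 is Minty's device, applied to one agent after another. Reducing a system to one variable by solving for the others is used in [6, 10] under differentiability or strong monotonicity. A combinatorial counterpart of existence from uniqueness appears in the theory of unique sink orientations of cubes [20]. In our setting the reduced problem is discontinuous. We therefore use it only to pass solvability from a set to its slabs, and unsolvability from a set to one thin slab.

Throughout, $I=\{1,\dots,m\}$ and $K_i$ is a nonempty convex subset of a real topological vector space $X_i$ with dual $X_i^*$. The spaces need not be Hausdorff or locally convex. We put $X=\prod_{i\in I}X_i$ and $K=\prod_{i\in I}K_i$. The point obtained from $x$ by replacing $x_i$ with $v$ is written $(v,x_{-i})$, and $]p,q]=\{p+t(q-p):0<t\le 1\}$.

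A *box* is a set $B=\prod_{i\in I}B_i$ with $B_i\subseteq K_i$ nonempty and convex. It is *polyhedral* if each $B_i$ is the convex hull of a finite set, and a *rectangle* if each $B_i$ is a closed segment or a point. We write $R(x,y)=\prod_{i\in I}[x_i,y_i]$.

Let $P_i:K\to 2^{K_i}$ $(i\in I)$ be multivalued maps, possibly with empty values. The set $P_i(x)$ consists of the strategies that agent $i$ prefers at $x$. Our basic model is the *system of maximal element problems* on a box $B$:

$$
\text{(SMEP)}\quad \text{find } \bar x\in B \text{ such that } P_i(\bar x)\cap B_i=\emptyset,\quad \forall i\in I. \tag{1}
$$

Its solution set is denoted by $S(B)$. If $x\in S(B)$ and $x\in B'\subseteq B$ for a box $B'$, then $x\in S(B')$.

Let $Y$ be a real topological vector space and $C\subset Y$ a proper closed convex cone with nonempty interior. Let $F_i:K\to 2^{L(X_i,Y)}$, where $L(X_i,Y)$ is the space of continuous linear maps. The *system of generalized vector variational inequalities* is

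$$
\text{(SGVVIP)}\ \begin{cases}\text{find } \bar x\in K \text{ and } \bar u_i\in F_i(\bar x)\ (i\in I) \text{ such that}\\ \langle \bar u_i,y_i-\bar x_i\rangle\notin-\operatorname{int}C,\quad \forall y_i\in K_i,\ i\in I.\end{cases} \tag{2}
$$

This is problem (SGVQVIP) of [4] with fixed constraint sets. Finally, for cost functions $\theta_i$ the *Nash equilibrium problem* on a box $B$ is

$$
\text{(NEP)}\quad \text{find } \bar x\in B \text{ such that } \theta_i(\bar x)\le\theta_i(y_i,\bar x_{-i}),\quad \forall y_i\in B_i,\ i\in I. \tag{3}
$$

## 2. Preliminaries and Basic Results

**DEFINITION 2.1.** The family $\{P_i\}_{i\in I}$ is called

(i) *admissible* if for all $i\in I$ and $x\in K$ the set $P_i(x)\cup\{x_i\}$ is convex and there is $\ell\in X_i^*$ with $\ell(v)>\ell(x_i)$ for all $v\in P_i(x)$;

(ii) *separately hemicontinuous* if, whenever $v\in P_i(x)$, $j\in I$ and $z\in K_j$, with $z=v$ in case $j=i$, we have
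$$
v\in P_i\big(x_j+t(z-x_j),\,x_{-j}\big)\quad\text{for all sufficiently small } t>0.
$$

**DEFINITION 2.2.** The family $\{P_i\}_{i\in I}$ is called

(i) *sufficient* if for every polyhedral box $B$, all $x,y\in S(B)$ and all $i\in I$,
$$
v\in P_i(y)\ \Rightarrow\ ]x_i,v]\cap B_i=\emptyset;
$$

(ii) *locally univalent* if every point of every rectangle $R$ has a neighborhood $U$ in $R$, for the Euclidean topology, such that no two distinct points $x,y\in U$ both belong to $S(R(x,y))$.

Sufficiency says that a constraint which holds back an agent at one solution is binding at every other solution.

**REMARK 2.1.** (a) For an admissible family, $x_i\notin P_i(x)$, the set $P_i(x)$ is convex, and $]x_i,v]\subseteq P_i(x)$ for all $v\in P_i(x)$. In particular the implication in Definition 2.2(i) holds when $x=y$. Hence an admissible family is sufficient if every polyhedral box has at most one solution.

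(b) The *restriction* of the family to a box $E$ consists of the maps $x\mapsto P_i(x)\cap E_i$, $x\in E$. It inherits each of the four properties above, and it has the same solution sets on boxes contained in $E$.

The first lemma is the only place where continuity is used. It shows that every point has a neighborhood on which the problem is solvable.

**LEMMA 2.1.** *Let $\{P_i\}_{i\in I}$ be admissible and separately hemicontinuous, and let $w\in K$. Then there are $y\in K$, $D\subseteq I$ and, for each $i\in D$, a point $v_i\in P_i(y)$ and a functional $\ell_i\in X_i^*$ with $\ell_i(w_i)<\ell_i(y_i)$, such that $y\in S(N)$ for the box*

$$
N=\{x\in K:\ \ell_i(x_i)\le \ell_i(y_i),\ \forall i\in D\}. \tag{4}
$$

*If $w\notin S(K)$, then $D\ne\emptyset$.*

*Proof.* We construct $y$, $D$ and the points $v_i$ in steps, keeping the following properties:

- $y_j=w_j$ for $j\notin D$;
- $v_i\in P_i(y)$ and $y_i=w_i+t_i(v_i-w_i)$ with $0<t_i<1$ for $i\in D$.

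Start with $y=w$ and $D=\emptyset$. Suppose that $P_j(y)\neq\emptyset$ for some $j\notin D$. Choose $v_j\in P_j(y)$ and put $y'=(w_j+t_j(v_j-w_j),y_{-j})$. By separate hemicontinuity we can take $t_j\in\,]0,1[$ so small that $v_i\in P_i(y')$ for all $i\in D\cup\{j\}$. Replace $y$ by $y'$ and $D$ by $D\cup\{j\}$.

After at most $m$ steps we have $P_j(y)=\emptyset$ for all $j\notin D$. At least one step is made if $w\notin S(K)$.

For $i\in D$ let $\ell_i$ be the functional given by admissibility at the final point $y$. Then $\ell_i(v_i)>\ell_i(y_i)$. Since $y_i$ lies strictly between $w_i$ and $v_i$, we get $\ell_i(w_i)<\ell_i(y_i)$. Moreover $y\in N$, and $P_i(y)\cap N_i=\emptyset$ for every $i\in I$. □

For the rest of this section the family is admissible, $B$ is a polyhedral box and $i\in I$ is fixed. Let $\ell$ be a linear functional on $X_i$, not necessarily continuous, with $\ell(B_i)=[\alpha,\beta]$ and $\alpha<\beta$. For $\alpha\le c\le d\le\beta$ put

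$$
B[c,d]=\{x\in B:\ c\le \ell(x_i)\le d\}.
$$

This is a polyhedral box, and $B[c,c]$ has smaller dimension than $B$.

A point $x\in S(B[c,c])$ is called a *slice solution at level $c$*. For such a point the convex set $P_i(x)\cap B_i$ misses the hyperplane $\{\ell=c\}$. We may therefore define

$$
s(x)=\begin{cases}
0 & \text{if } P_i(x)\cap B_i=\emptyset,\\
1 & \text{if } \emptyset\ne P_i(x)\cap B_i\subseteq\{\ell<c\},\\
-1 & \text{if } \emptyset\ne P_i(x)\cap B_i\subseteq\{\ell>c\}.
\end{cases}
$$

Note that $s\le0$ at level $\alpha$ and $s\ge0$ at level $\beta$.

**LEMMA 2.2.** *Let $\alpha\le c<d\le\beta$. Then $x\in S(B[c,d])$ if and only if $x$ is a slice solution at some level $e\in[c,d]$ and one of the following holds:*

$$
s(x)=0;\qquad s(x)=1 \text{ and } e=c;\qquad s(x)=-1\text{ and } e=d.
$$

*In particular $S(B)$ is the set of slice solutions with $s(x)=0$.*

*Proof.* A solution on $B[c,d]$ is a slice solution at its own level $e$. Suppose that $s(x)=1$ and $e>c$, and take $v\in P_i(x)\cap B_i$. The points of $]x_i,v]$ near $x_i$ belong to $P_i(x)\cap B_i$ and satisfy $c\le\ell\le d$. Hence $x\notin S(B[c,d])$. The case $s(x)=-1$, $e<d$ is symmetric.

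Conversely, in each of the three listed cases $P_i(x)\cap B_i$ misses $\{c\le \ell\le d\}$. For $j\neq i$ we have $P_j(x)\cap B_j=\emptyset$ because $x$ is a slice solution. □

**LEMMA 2.3.** *Let the family be sufficient. If $x$ and $y$ are slice solutions at levels $c<d$ respectively, then $s(x)\le s(y)$.*

*Proof.* Otherwise $s(x)\ge0\ge s(y)$ and one of these numbers is not zero. By Lemma 2.2 both points belong to $S(B[c,d])$.

Suppose that $s(y)=-1$ and take $v\in P_i(y)\cap B_i$. Then $\ell(v)>d>c=\ell(x_i)$. So the points of $]x_i,v]$ near $x_i$ lie in the $i$th factor of $B[c,d]$, which contradicts sufficiency. If $s(x)=1$, we argue in the same way with $x$ and $y$ interchanged. □

**LEMMA 2.4.** *Let the family be sufficient, and assume that there is a slice solution at every level in $[\alpha,\beta]$.*

(i) *If $S(B)\neq\emptyset$, then $S(B[c,d])\ne\emptyset$ whenever $\alpha\le c\le d\le\beta$.*

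(ii) *If $S(B)=\emptyset$, then for every $\varepsilon>0$ there are $c<d$ in $[\alpha,\beta]$ with $d-c\le\varepsilon$ and $S(B[c,d])=\emptyset$.*

*Proof.* (i) The case $c=d$ holds by assumption. Let $c<d$ and suppose that $S(B[c,d])=\emptyset$. By Lemma 2.2, $s$ does not vanish at levels in $[c,d]$, it equals $-1$ at level $c$, and it equals $1$ at level $d$. There are slice solutions at both of these levels. So Lemma 2.3 gives $s=-1$ at all levels below $c$ and $s=1$ at all levels above $d$. Thus $s$ never vanishes and $S(B)=\emptyset$.

(ii) Here $s$ never vanishes, so $s=-1$ at level $\alpha$ and $s=1$ at level $\beta$. Let $e$ be the supremum of the levels which carry a slice solution with $s=-1$. Then $s=1$ at all levels above $e$, and Lemma 2.3 gives $s=-1$ at all levels below $e$. Put

$$
c=\max\{\alpha,e-\varepsilon/2\},\qquad d=\min\{\beta,e+\varepsilon/2\}.
$$

Then $c<d$, every slice solution at level $c$ has $s=-1$, and every slice solution at level $d$ has $s=1$. Lemma 2.2 shows that $S(B[c,d])=\emptyset$. □

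## 3. Existence of Solutions of (SMEP)

We begin with the finite-dimensional case.

**THEOREM 3.1.** *If $\{P_i\}_{i\in I}$ is admissible, separately hemicontinuous and sufficient, then $S(E)\ne\emptyset$ for every polyhedral box $E$.*

*Proof.* Assume the contrary, and choose a polyhedral box $E$ of least dimension with $S(E)=\emptyset$. By minimality, Lemma 2.4 applies to every polyhedral box $B\subseteq E$ and to every linear functional which is nonconstant on a factor of $B$.

For each $i$ choose finitely many linear functionals on $X_i$ which form a coordinate system on the span of $E_i$. Together they give coordinates $\lambda_1,\dots,\lambda_n$ on $E$, each depending on one factor only. We give $E$ the Euclidean topology, in which it is compact.

Apply Lemma 2.1 to the restriction of the family to $E$. For every $w\in E$ it gives a polyhedral box $N(w)\subseteq E$ which is a neighborhood of $w$ in $E$ and satisfies $S(N(w))\ne\emptyset$. By Lebesgue's covering lemma there is $\varepsilon>0$ with the following property: every nonempty subset of $E$ on which each $\lambda_k$ varies by at most $\varepsilon$ is contained in some $N(w)$.

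Starting from $E$, apply Lemma 2.4(ii) to $\lambda_1,\dots,\lambda_n$ in turn. A coordinate which is already constant requires no cut. We obtain a polyhedral box

$$
B=\{x\in E:\ c_k\le\lambda_k(x)\le d_k,\ k=1,\dots,n\},\qquad d_k-c_k\le\varepsilon,
$$

with $S(B)=\emptyset$. Choose $w$ with $B\subseteq N(w)$. Since $N(w)\subseteq E$,

$$
B=\{x\in N(w):\ c_k\le\lambda_k(x)\le d_k,\ k=1,\dots,n\}.
$$

Now start from $N(w)$ and impose these $n$ constraints one at a time. Every intermediate set contains $B$ and is therefore nonempty. So each step either changes nothing or is a cut of the kind considered in Lemma 2.4(i). As $S(N(w))\ne\emptyset$, that lemma gives $S(B)\ne\emptyset$, a contradiction. □

The following is our main existence result. Its last hypothesis holds with $L=K$ when $K$ is compact.

**THEOREM 3.2.** *Let $\{P_i\}_{i\in I}$ be admissible, separately hemicontinuous and sufficient. Assume that there are a compact set $L\subseteq K$ and a point $\tilde y\in K$ such that*

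$$
\text{for each } x\in K\setminus L \text{ there is } i\in I \text{ with } \tilde y_i\in P_i(x). \tag{5}
$$

*Then $S(K)$ is nonempty and compact.*

*Proof.* Let $w\in K\setminus S(K)$, and take $y$, $D\neq\emptyset$, $v_i$, $\ell_i$ and $N$ from Lemma 2.1. The set

$$
U^w=\{x\in K:\ \ell_i(x_i)<\ell_i(y_i),\ \forall i\in D\}
$$

is an open neighborhood of $w$ in $K$. Let $E^w$ be the rectangle with factors $[y_i,v_i]$ for $i\in D$ and $\{y_i\}$ for $i\notin D$. We claim that

$$
U^w\cap S(E)=\emptyset\quad\text{for every box } E\supseteq E^w. \tag{6}
$$

Suppose that $x\in U^w\cap S(E)$. Let $B$ be the polyhedral box with factors

$$
B_i=N_i\cap\operatorname{conv}\big(E_i^w\cup\{x_i\}\big).
$$

It contains $x$ and $y$, and it lies in both $E$ and $N$. Hence $x,y\in S(B)$. Take $i\in D$. Since $\ell_i(x_i)<\ell_i(y_i)$, the points of $]x_i,v_i]$ near $x_i$ belong to $B_i$. As $v_i\in P_i(y)$, this contradicts sufficiency and proves (6).

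With $E=K$, (6) shows that $S(K)$ is closed in $K$. By (5) it is contained in $L$, so it is compact.

Suppose that $S(K)=\emptyset$. Then finitely many sets $U^{w^1},\dots,U^{w^r}$ cover $L$. Choose a polyhedral box $E$ which contains $\tilde y$ and $E^{w^1},\dots,E^{w^r}$. By Theorem 3.1 there is $x\in S(E)$. Since $\tilde y\in E$, (5) forces $x\in L$, and this contradicts (6). □

Next we show that uniqueness has to be checked only locally.

**THEOREM 3.3.** *For an admissible and separately hemicontinuous family the following statements are equivalent:*

(i) *the family is locally univalent;*

(ii) *every box has at most one solution;*

(iii) *every compact box has exactly one solution.*

*If they hold and (5) is satisfied for some compact $L\subseteq K$ and $\tilde y\in K$, then $S(K)$ is a singleton.*

*Proof.* By Remark 2.1 and Theorem 3.2, (ii) implies both (iii) and the last assertion. Rectangles are compact, so (iii) implies (i).

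Assume (i). Two solutions $x,y$ on a box are both solutions on $R(x,y)$. So it is enough to prove (ii) for an arbitrary rectangle $R$. We identify each $R_i$ with a real interval by means of a linear functional which is injective on $R_i$. By Lebesgue's covering lemma there is $\delta>0$ such that every subrectangle with sides of length at most $\delta$ lies in one of the neighborhoods of Definition 2.2(ii). We prove the following statement for $k=0,\dots,m$.

$(\mathrm A_k)$ *Every rectangle $B\subseteq R$ whose sides $B_j$ with $j>k$ have length at most $\delta$ has exactly one solution.*

Let $B$ be as in $(\mathrm A_0)$. Every box contained in $B$ has at most one solution. So the restriction of the family to $B$ is sufficient, and Theorem 3.1 provides a solution. This proves $(\mathrm A_0)$.

Assume $(\mathrm A_{k-1})$ and let $B$ be as in $(\mathrm A_k)$. We may suppose that $B_k=[\alpha,\beta]$ with $\alpha<\beta$, and we slice $B$ along the $k$th coordinate. By $(\mathrm A_{k-1})$, $B[c,d]$ has exactly one solution whenever $d-c\le\delta$. In particular there is exactly one slice solution $x(c)$ at each level $c$. Write $\sigma(c)=s(x(c))$.

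If $0<d-c\le\delta$ and $\sigma(c)\ge0\ge\sigma(d)$, then Lemma 2.2 gives two solutions on $B[c,d]$, which is impossible. Thus $\sigma(c)\ge0$ implies $\sigma(d)=1$ for such $c$ and $d$. By iteration the same implication holds for all $c<d$. Therefore $\sigma$ has at most one zero.

Suppose that $\sigma$ has no zero. Then $\sigma(\alpha)=-1$ and $\sigma(\beta)=1$. Subdividing $[\alpha,\beta]$, we find $c<d$ with $d-c\le\delta$, $\sigma(c)=-1$ and $\sigma(d)=1$. Lemma 2.2 gives $S(B[c,d])=\emptyset$, which is again impossible.

Hence $\sigma$ has exactly one zero, and $(\mathrm A_k)$ follows from Lemma 2.2. Finally $(\mathrm A_m)$ applies to $R$ itself. □

## 4. Existence of Solutions of (SGVVIP) and (NEP)

We first consider maps $G_i:K\to2^{X_i^*}$ with nonempty, convex and weak\* compact values. Put $G(x)=\prod_{i\in I}G_i(x)$ and

$$
h_i(x,d)=\max_{g\in G_i(x)}\langle g,d\rangle,\qquad P_i(x)=\{v\in K_i:\ h_i(x,v-x_i)<0\}. \tag{7}
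$$

**DEFINITION 4.1.** The family $\{G_i\}_{i\in I}$ is called

(i) *separately u-hemicontinuous* if for all $i,j\in I$, $x\in K$, $v\in K_i$ and $z\in K_j$, with $z=v$ in case $j=i$,
$$
\limsup_{t\downarrow0}\,h_i\big((x_j+t(z-x_j),x_{-j}),\,v-x_i\big)\le h_i(x,v-x_i);
$$

(ii) *pseudosufficient* if for all $x,y\in K$, $g\in G(x)$ and $g'\in G(y)$ the $2m$ numbers
$$
a_i=\langle g_i,y_i-x_i\rangle,\qquad b_i=\langle g_i',x_i-y_i\rangle\qquad(i\in I)
$$
are all zero whenever they are all nonnegative;

(iii) *column sufficient* if, for the same data, the $m$ numbers $\langle g_i-g_i',x_i-y_i\rangle$ are all zero whenever they are all nonpositive;

(iv) a *$P$-map* if, for the same data, $\max_{i\in I}\langle g_i-g_i',x_i-y_i\rangle>0$ whenever $x\ne y$.

For $m=1$, pseudosufficiency is pseudomonotonicity in the sense of Karamardian [11]. Monotone families and $P$-maps are column sufficient.

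**PROPOSITION 4.1.** *The family $\{G_i\}_{i\in I}$ is pseudosufficient in each of the following cases.*

(i) *It is column sufficient.*

(ii) *It is relatively pseudomonotone with weights. This means that there are arbitrary functions $\mu_i,\nu_i:K\to\,]0,\infty[$ such that for all $x,y\in K$, $g\in G(x)$ and $g'\in G(y)$,*
$$
\sum_{i\in I}\mu_i(x)\langle g_i,y_i-x_i\rangle\ge0\ \Rightarrow\ \sum_{i\in I}\nu_i(y)\langle g'_i,y_i-x_i\rangle\ge0. \tag{8}
$$

*Proof.* Let all $a_i$ and $b_i$ be nonnegative. In case (i), $\langle g_i-g_i',x_i-y_i\rangle=-a_i-b_i\le0$ for every $i$, so all these numbers vanish. In case (ii), (8) gives $\sum_i\nu_i(y)b_i\le0$, so all $b_i$ vanish. Interchanging $x$ and $y$ shows that all $a_i$ vanish. □

We shall use the minimax theorem of Kneser [12] in the following form. Let $A$ be a nonempty compact convex subset of a Hausdorff locally convex space and $B$ a nonempty convex set. Let $\phi:A\times B\to\mathbb R$ be affine in each variable and continuous in the first. Then $\max_A\inf_B\phi=\inf_B\max_A\phi$.

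**LEMMA 4.1.** *The family $\{P_i\}_{i\in I}$ defined by (7) has the following properties.*

(i) *It is admissible.*

(ii) *It is separately hemicontinuous if $\{G_i\}_{i\in I}$ is separately u-hemicontinuous.*

(iii) *It is sufficient if $\{G_i\}_{i\in I}$ is pseudosufficient.*

(iv) *If $\bar x\in S(K)$, then there is $\bar g\in G(\bar x)$ with $\langle\bar g_i,y_i-\bar x_i\rangle\ge0$ for all $y_i\in K_i$ and $i\in I$.*

*Proof.* (i) The function $h_i(x,\cdot)$ is sublinear, so $P_i(x)\cup\{x_i\}$ is convex. For the functional we can take $\ell=-g$ with any $g\in G_i(x)$.

(ii) For $j\ne i$ this is immediate. For $j=i$ use $v-(x_i+t(v-x_i))=(1-t)(v-x_i)$.

(iii) Let $x,y\in S(B)$. Then $h_i(x,y_i-x_i)\ge0$ and $h_i(y,x_i-y_i)\ge0$ for all $i$. Choose $g_i$ and $g_i'$ at which these maxima are attained. Pseudosufficiency gives $h_i(y,x_i-y_i)=0$. If $v\in P_i(y)$ and $0<t\le1$, then

$$
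h_i\big(y,\,x_i+t(v-x_i)-y_i\big)\le(1-t)\,h_i(y,x_i-y_i)+t\,h_i(y,v-y_i)<0.
$$

Thus $]x_i,v]\subseteq P_i(y)$, and this set misses $B_i$.

(iv) Apply Kneser's theorem to $\phi(g,v)=\langle g,v-\bar x_i\rangle$ on $G_i(\bar x)\times K_i$. □

**THEOREM 4.1.** *For each $i\in I$ let $\xi_i$ be a nonzero continuous linear functional on $Y$ which is nonnegative on $C$, and put $G_i(x)=\{\xi_i\circ u:u\in F_i(x)\}$. Assume that*

(i) *the sets $G_i(x)$ are nonempty, convex and weak\* compact;*

(ii) *$\{G_i\}_{i\in I}$ is separately u-hemicontinuous and pseudosufficient;*

(iii) *there are a compact set $L\subseteq K$ and $\tilde y\in K$ such that for each $x\in K\setminus L$ we have $h_i(x,\tilde y_i-x_i)<0$ for some $i\in I$.*

*Then (SGVVIP) has a solution $(\bar x,\bar u)$. If all $\xi_i$ coincide, it can be chosen so that also $\sum_{i\in I}\langle\bar u_i,y_i-\bar x_i\rangle\notin-\operatorname{int}C$ for all $y\in K$.*

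*Proof.* Theorem 3.2 and Lemma 4.1 give $\bar x\in K$ and $\bar u_i\in F_i(\bar x)$ with

$$
\xi_i(\langle\bar u_i,y_i-\bar x_i\rangle)\ge0,\quad\forall y_i\in K_i,\ i\in I.
$$

Since $\xi_i$ is negative on $-\operatorname{int}C$, this is a solution of (SGVVIP). If the $\xi_i$ coincide, we add the inequalities. □

**REMARK 4.1.** (a) No selection of $F_i$ is used. Regarding $K$ as a single factor, we recover [4, Corollary 3.1] for $Y=\mathbb R$ and fixed constraint sets.

(b) Convexity of the values cannot be omitted. On $K=[-1,1]$, with $Y=\mathbb R$ and $C=[0,\infty[$, let $F(x)=\{\operatorname{sgn}x\}$ for $x\neq0$ and $F(0)=\{-1,1\}$. This map is monotone and upper semicontinuous, but (2) has no solution. The same example shows that an additional hypothesis on the values is needed in [4, Corollary 4.1].

The next result extends the surjectivity theorem of Browder and Minty.

**COROLLARY 4.1.** *Let each $X_i$ be a reflexive Banach space, $K=X$ and $\|x\|=\max_i\|x_i\|$. Let the maps $G_i$ have nonempty, convex and weakly compact values. Assume that $\{G_i\}_{i\in I}$ is separately u-hemicontinuous and column sufficient, and that*

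$$
\frac1{\|x\|}\max_{i\in I}\min_{g\in G_i(x)}\langle g,x_i\rangle\to\infty\quad\text{as }\|x\|\to\infty.
$$

*Then for every $q\in\prod_{i\in I}X_i^*$ there is $x\in X$ with $q\in G(x)$.*

*Proof.* The family $\{G_i-q_i\}_{i\in I}$ is again column sufficient and separately u-hemicontinuous. Give each $X_i$ its weak topology. Then (5) holds with $\tilde y=0$ and a sufficiently large closed ball $L$. Apply Proposition 4.1, Lemma 4.1 and Theorem 3.2. Since $K=X$, the inequalities in Lemma 4.1(iv) give $q\in G(\bar x)$. □

A continuously differentiable map whose Jacobians are $P$-matrices is locally a $P$-map. So the next result contains the theorem of Gale and Nikaido [10] for continuously differentiable maps.

**COROLLARY 4.2.** *Let $K=\prod_{i\in I}[\alpha_i,\beta_i]\subset\mathbb R^m$ with $\alpha_i<\beta_i$. Let $f:K\to\mathbb R^m$ be continuous in each variable separately. Assume that every point of $K$ has a neighborhood in $K$ on which $f$ is a $P$-map. Then*

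(i) *$f$ is a $P$-map on $K$, and in particular injective;*

(ii) *the variational inequality for $f$ on $K$ has exactly one solution;*

(iii) *if for each $i$ we have $f_i\le0$ on the face $x_i=\alpha_i$ and $f_i\ge0$ on the face $x_i=\beta_i$, then $f$ has exactly one zero.*

*Proof.* Let $q\in\mathbb R^m$ and define $P_i$ by (7) with $G_i=\{f_i-q_i\}$. This family is admissible and separately hemicontinuous. If $x,y\in S(R(x,y))$, then

$$
(f_i(x)-f_i(y))(x_i-y_i)\le0,\quad\forall i\in I. \tag{9}
$$

Hence the family is locally univalent, and Theorem 3.3 applies.

If $x$ and $y$ satisfy (9), then for $q=f(x)$ both belong to $S(R(x,y))$. Thus $x=y$, which proves (i). Taking $q=0$ gives (ii). Under the boundary condition in (iii), the solutions of the variational inequality are exactly the zeros of $f$. □

We turn to games. A function $\theta$ is *explicitly quasiconvex* if it is quasiconvex and $\theta(v)<\theta(u)$ implies $\theta<\theta(u)$ on $]u,v]$. Convex functions have this property.

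**THEOREM 4.2.** *For each $i\in I$ let $K_i$ be a nonempty, weakly compact and convex subset of a normed space $X_i$. Let $\theta_i:X_i\times\prod_{j\ne i}K_j\to\mathbb R$ be norm continuous and explicitly quasiconvex in $x_i$. For each $j\ne i$ let $\theta_i$ be continuous along segments of $K_j$, the other variables being fixed.*

(i) *Suppose that any two solutions $x,y$ of (NEP) on the same polyhedral box satisfy $\theta_i(x_i,y_{-i})=\theta_i(y)$ for all $i\in I$. Then (NEP) has a solution on $K$.*

(ii) *Suppose that every point of $K$ has a norm neighborhood in $K$ which contains no two distinct points $x,y$ that both solve (NEP) on $R(x,y)$. Then (NEP) has exactly one solution on $K$.*

*Proof.* Give each $X_i$ its weak topology and put

$$
P_i(x)=\{v\in K_i:\ \theta_i(v,x_{-i})<\theta_i(x)\}.
$$

Then $S(B)$ is the solution set of (NEP) on $B$. Explicit quasiconvexity makes $P_i(x)\cup\{x_i\}$ convex. The set $\{v\in X_i:\theta_i(v,x_{-i})<\theta_i(x)\}$ is convex and norm open, and it does not contain $x_i$. So the Hahn–Banach theorem provides the functional required for admissibility. Separate hemicontinuity follows from the continuity assumptions.

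In case (i) let $B$ be polyhedral, $x,y\in S(B)$ and $v\in P_i(y)$. Then $\theta_i(v,y_{-i})<\theta_i(y)=\theta_i(x_i,y_{-i})$. Hence $]x_i,v]\subseteq P_i(y)$, and this set misses $B_i$. So the family is sufficient and Theorem 3.2 applies. In case (ii) the family is locally univalent and Theorem 3.3 applies. □

The hypothesis of (i) holds when the equilibria of each polyhedral subgame are interchangeable in the sense of Nash [16]. This is always so in two-person zero-sum games. Thus (i) is an $m$-person counterpart of Sion's minimax theorem [19], for the costs considered here.

Our first example shows that weights cannot replace Proposition 4.1(i).

**EXAMPLE 4.1.** Let $m=3$, with indices taken modulo $3$. Let each $X_i$ be a Banach space, $J_i$ the subdifferential of its norm, and $M_i:K_i\to X_i^*$ a monotone hemicontinuous map. Put

$$
G_i(x)=\big(\|x_i\|+3\|x_{i+1}\|\big)J_i(x_i)+M_i(x_i).
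$$

This family is separately u-hemicontinuous, because the directional derivative of a norm is bounded and upper semicontinuous in the base point. With $d_i=\|x_i\|-\|y_i\|$ we have

$$
\langle g_i-g_i',x_i-y_i\rangle\ge d_i(d_i+3d_{i+1})\qquad(g\in G(x),\ g'\in G(y)).
$$

Suppose that all left-hand sides are nonpositive. If $d_i\neq0$, then $d_{i+1}$ is nonzero and has the opposite sign, which is impossible around a cycle of length three. So all $d_i$ vanish, and so do all left-hand sides. Thus the family is column sufficient.

Now take $X_i=\mathbb R$, $K_i=[1,4]$ and $M_i=-7$, so that $G_i(x)=x_i+3x_{i+1}-7$. For $x=(2,4,1)$ and $y=(2,2,2)$ every term of the first sum in (8) is zero, and $G(y)=(1,1,1)$. So (8) would give $\nu_3(y)\ge2\nu_2(y)$. The cyclic shifts of $x$ give $\nu_1(y)\ge2\nu_3(y)$ and $\nu_2(y)\ge2\nu_1(y)$. No positive weights satisfy these three inequalities.

In the remaining examples $K_i=[0,1]$ and $f_i(x)=x_i-r_i(x)$, where $r_i$ takes values in $[0,1]$ and does not depend on $x_i$. The solutions on $K$ are then the fixed points of $r$. We use the classical function

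$$
\varphi(s,t)=\frac{2s^2t}{s^4+t^2},\qquad \varphi(0,0)=0,
$$

which is continuous along every line.

**EXAMPLE 4.2.** *Sufficiency cannot be omitted.* Let $r(x)=(x_3,\ x_3^2,\ 1-\varphi(x_1,x_2))$. Then $f$ is continuous along every segment, and $f_i$ is strongly monotone in $x_i$. At a fixed point, $x_3>0$ would give $\varphi(x_1,x_2)=1$ and $x_3=0$. Likewise $x_3=0$ would give $x_3=1$. So there is no solution.

**EXAMPLE 4.3.** *Approximate solutions need not approach a solution.* Let $r(x)=(0,0,\varphi(x_1,x_2))$. Then $f$ is a separately continuous $P$-map whose only zero is the origin. We have $f(t,t^2,1)\to0$ as $t\downarrow0$, although $(0,0,1)$ is not a solution. For the same reason the game with costs $\theta_i=f_i^2$, which satisfies Theorem 4.2(ii), is not better-reply secure in the sense of Reny [18].

**EXAMPLE 4.4.** *Continuity in the variables of the other agents cannot be omitted.* Let $\chi$ be the indicator function of $[1/2,1]$ and $r(x)=(\chi(x_2),1-\chi(x_1))$. There is no fixed point. To see that $f$ is a $P$-map, suppose that $x\neq y$ satisfy (9), with $x_1\le y_1$. If $x_1<y_1$, the first inequality forces $x_2<y_2$, and then the second fails. If $x_1=y_1$, the second fails directly.

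**EXAMPLE 4.5.** *The index set must be finite.* Let $I=\mathbb N$ and $r_i=\tau$ for all $i$, where $\tau(x)=1$ if $x_n\to0$ and $\tau(x)=0$ otherwise. Then $f$ is continuous in each variable and $r$ has no fixed point. Yet for $x\neq y$ some product in (9) is positive. This is clear if $\tau(x)=\tau(y)$. If $\tau(x)=1$ and $\tau(y)=0$, take any $i$ with $y_i>x_i$.

**REMARK 4.2.** Our constraint sets are fixed, and vector problems are reached through a scalarization. The results of [4] for moving constraints and for vector pseudomonotone maps are therefore not contained in ours. We also do not decide whether Corollary 4.1 remains true for separately u-hemicontinuous Cartesian $P_0$-maps, a class which is larger than that of column sufficient maps.

## References

1. Allevi, E., Gnudi, A. and Konnov, I.V. (2001), Generalized vector variational inequalities over product sets, *Nonlinear Analysis*, 47, 573–582.
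2. Allevi, E., Gnudi, A., Konnov, I.V. and Schaible, S. (2003), Noncooperative games with vector payoffs under relative pseudomonotonicity, *J. Optimization Theory and Applications*, 118, 245–254.
3. Ansari, Q.H. and Khan, Z. (2003), Relatively B-pseudomonotone variational inequalities over product of sets, *J. Inequalities in Pure and Applied Mathematics*, 4(1), Article 6.
4. Ansari, Q.H., Schaible, S. and Yao, J.C. (2005), Generalized vector quasi-variational inequality problems over product sets, *J. Global Optimization*, 32, 437–449.
5. Browder, F.E. (1965), Nonlinear monotone operators and convex sets in Banach spaces, *Bulletin of the American Mathematical Society*, 71, 780–785.
6. Cohen, G. and Chaplais, F. (1988), Nested monotony for variational inequalities over a product of spaces and convergence of iterative algorithms, *J. Optimization Theory and Applications*, 59, 369–390.
7. Costea, N. (2022), Coupled systems of nonlinear variational inequalities and applications, arXiv:2207.07082.
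8. Cottle, R.W., Pang, J.S. and Venkateswaran, V. (1989), Sufficient matrices and the linear complementarity problem, *Linear Algebra and its Applications*, 114/115, 231–249.
9. Facchinei, F. and Pang, J.S. (2003), *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York.
10. Gale, D. and Nikaido, H. (1965), The Jacobian matrix and global univalence of mappings, *Mathematische Annalen*, 159, 81–93.
11. Karamardian, S. (1976), Complementarity problems over cones with monotone and pseudomonotone maps, *J. Optimization Theory and Applications*, 18, 445–454.
12. Kneser, H. (1952), Sur un théorème fondamental de la théorie des jeux, *Comptes Rendus de l'Académie des Sciences Paris*, 234, 2418–2420.
13. Konnov, I.V. (2001), Relatively monotone variational inequalities over product sets, *Operations Research Letters*, 28, 21–26.
14. Minty, G.J. (1963), On a "monotonicity" method for the solution of nonlinear equations in Banach spaces, *Proceedings of the National Academy of Sciences USA*, 50, 1038–1041.
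15. Moré, J. and Rheinboldt, W. (1973), On P- and S-functions and related classes of n-dimensional nonlinear mappings, *Linear Algebra and its Applications*, 6, 45–68.
16. Nash, J. (1951), Non-cooperative games, *Annals of Mathematics*, 54, 286–295.
17. Pang, J.S. (1985), Asymmetric variational inequality problems over product sets: applications and iterative methods, *Mathematical Programming*, 31, 206–219.
18. Reny, P.J. (1999), On the existence of pure and mixed strategy Nash equilibria in discontinuous games, *Econometrica*, 67, 1029–1056.
19. Sion, M. (1958), On general minimax theorems, *Pacific J. Mathematics*, 8, 171–176.
20. Szabó, T. and Welzl, E. (2001), Unique sink orientations of cubes. In *Proceedings of the 42nd IEEE Symposium on Foundations of Computer Science*, pp. 547–555.
21. Yang, X.Q. and Yao, J.C. (2002), Gap functions and existence of solutions to set-valued vector variational inequalities, *J. Optimization Theory and Applications*, 115, 407–417.
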